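# Defunctionalizing Higher-Order Constrained Horn Clauses without Closures: A Characterisation for Complete, Decidable, Model-Complete Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham, Ramsay and Ong reduce higher-order constrained Horn clauses (HoCHC) to first-order ones by adding a datatype of closures to the background theory. We ask when the reduction can stay inside the original theory and preserve the relation on individuals that a program defines. Signatures are finite and one-sorted, and constraints are quantifier-free formulas with equality.

For a complete, decidable, model-complete theory with infinite models, we prove that such a reduction exists in every arity exactly when two conditions hold. First-order clauses must define a counter, and the existential formulas of each arity must be expressible with boundedly many variables. The reduction can then be computed in polynomial time in each arity. If the theory also eliminates quantifiers, the conditions hold exactly when it is not $\omega$-categorical. This covers linear and nonlinear real arithmetic, where closures cannot be encoded as tuples of numbers.

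Over arbitrary infinite structures, we give a polynomial-time, closure-free reduction to programs whose predicates take only individuals and first-order predicates as arguments. Over the real exponential field, we show that one such program defines a relation that no system of first-order Horn clauses defines.

## 1 Introduction

### 1.1 Background

Constrained Horn clauses give program verifiers a common target. A front end turns a program into clauses, and a solver for the background theory decides whether they have a model. Cathcart Burn, Ong and Ramsay [4] extended the format to higher-order logic. Pham, Ramsay and Ong [18] then adapted Reynolds's defunctionalization [19] to turn every HoCHC problem into a first-order problem that is solvable exactly when the original is.

Their target problem is not posed over the original theory. It has a new sort of closures, which are finite trees labelled with individuals, and the authors identify this as a weakness of the method. This paper strengthens their theorem by removing the new sort for a large class of theories. Among complete, decidable, model-complete theories with infinite models, we determine exactly when the sort can be removed without changing the relations that programs define.

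### 1.2 Related work

*Reductions to first order.* The refinement types of [4] give a reduction that keeps the background theory but is incomplete. Datatypes of closures were proposed in [3] and give the complete reduction of [18]. Ong and Wagner [17] prove HoCHC refutationally complete and give another complete translation, which adds sorts for relations and symbols for application. Over the integers, closures can be Gödel-numbered, as in [22].

For some arithmetic theories, a reduction preserving solvability alone follows from semi-decidability [17] and the simulation of machines by first-order clauses [7]. We do not claim that observation as new.

*Computation over abstract structures.* Describing programs by enumerable disjunctions of formulas goes back to Friedman [8] and Gordon [9]. Skandalis [20] applies this technique to fields without pairing, and our interpreter belongs to the same tradition. Our counter is a Horn-clause version of Urzyczyn's natural chain [23, 10]. Using fresh values as working memory is an idea from database theory [1]. The bound on the number of variables in the stages of a Datalog program is taken from Kolaitis and Vardi [15].

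*The power of higher orders.* On finite ordered structures, the orders of higher-order Datalog form a strict hierarchy [6]. First-order clauses over a dense order are decidable [13]. Limit Datalog is an earlier example of a decidable class whose unrestricted higher-order extension is undecidable [5].

*Exponential fields.* Our lower bound uses Ax's theorem [2] in the form given by Kirby [14]. It also uses a predimension in the style of Hrushovski [12] and a desingularisation argument of Wilkie [24].

### 1.3 Contributions

Call a reduction an *eliminator* if it produces first-order clauses over the original signature and preserves the defined relation in every model of the theory. For finite one-sorted signatures and quantifier-free constraints, we prove the following.

1. A recursively axiomatizable theory with a *counter* and *finite width* (Section 3.3) has a polynomial-time eliminator in each arity (Theorem 1). Examples include linear integer arithmetic, linear real arithmetic and real closed fields.
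2. For complete, decidable, model-complete theories with infinite models, both conditions are necessary (Theorem 3).
3. Complete decidable theories with quantifier elimination fall into three classes, according to whether elimination takes polynomial time, takes non-elementary time, or is impossible (Theorem 4).
4. Over all infinite structures, every program reduces in polynomial time, without closures, to the order just above first order (Theorem 2).
5. Over the real exponential field, first-order clauses define strictly fewer relations than HoCHC (Theorem 5). No conjecture is assumed.

### 1.4 Outline

Section 2 fixes the setting. Section 3 works through an example and introduces the two conditions. Section 4 presents the algorithm and proves that it preserves meaning. Section 5 classifies background theories, and Section 6 concludes. Appendices A and B contain the deferred proofs. Appendix C treats the real exponential field.

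## 2 Preliminaries

### 2.1 Logic programs

Fix a finite first-order signature $\Sigma$ with one sort $\iota$ of individuals. A *constraint* is a quantifier-free $\Sigma$-formula with equality, possibly $\mathsf{true}$ or $\mathsf{false}$. A background theory $T$ is a consistent first-order $\Sigma$-theory.

Relational sorts are given by $\rho::=o\mid\iota\to\rho\mid\rho\to\rho$. As in [18], the sorts $\iota$ and $o$ have order 1, and
$$\mathrm{ord}(\sigma\to\rho)=\max\{\mathrm{ord}(\sigma)+1,\ \mathrm{ord}(\rho)\}.$$
Thus a predicate on individuals has order 2, and a predicate on such predicates has order 3.

*Goal terms* are built by abstraction and application from constraints, relational variables and the constants $\land,\lor,\exists_\sigma$. Arguments of sort $\iota$ are $\Sigma$-terms. A *program* $P$ is a finite system of well-sorted equations $X=G_X$, in which the free variables of the goal terms $G_X$ are among the defined variables. Its order is the largest order of a variable or abstraction in it.

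We use the monotone semantics of [4]. In a structure $A$, the sort $\iota$ denotes $A$ with the discrete order, $o$ denotes $\{0<1\}$, and arrow sorts denote spaces of monotone functions. The equations induce a monotone operator $F_P$ on valuations, whose least fixed point is the *least model*. The *stages* of $P$ are $\alpha_m=F_P^m(\bot)$ for $m\in\mathbb N$.

A program is *first-order* if it is given by finitely many clauses
$$X(\bar t)\leftarrow\varphi,\ X_1(\bar t_1),\dots,X_r(\bar t_r),$$
where $\varphi$ is a constraint and all arguments are $\Sigma$-terms. Its equations are the disjunctions of the clauses for each predicate. Its least model consists of the facts that have finite derivations.

### 2.2 Queries and safety problems

A *query* of arity $n$ is a pair $Q=(P,R)$, where $P$ defines $R:\iota^n\to o$. We write $Q^A\subseteq A^n$ for the value of $R$ in the least model.

A safety problem with program $P$ and goal $G$ becomes a nullary query when we add the equation $R=G$. The problem is solvable exactly when this query is false in every model of $T$. Safety problems are equivalent to HoCHC problems [4].

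**Definition 1.** An *eliminator of arity $n$* for $T$ is an algorithm that maps each $n$-ary query $Q$ to a first-order query $Q'$ over $\Sigma$ such that $Q'^A=Q^A$ for every model $A$ of $T$.

In particular, an eliminator of arity 0 is a sound and complete reduction in the sense of [18] that leaves the background theory unchanged.

### 2.3 Existential formulas

An *existential formula* is built from literals, including $\mathsf{true}$ and $\mathsf{false}$, by $\land$, $\lor$ and $\exists$. It is *$n$-ary* if its free variables are among $x_1,\dots,x_n$. It is a *$k$-formula* if all its variables, free or bound, are among $x_1,\dots,x_k$. Variables may be requantified, and terms may have any size.

The theory $T$ is *model complete* if every formula is $T$-equivalent to an existential one. We also use the Ryll-Nardzewski theorem [11]: a complete theory with infinite models is $\omega$-categorical exactly when, for each $n$, it has finitely many $n$-ary formulas up to equivalence.

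The following lemma is essentially known [17, 15]. Appendix A proves it in the form we need.

**Lemma 1.** *From an $n$-ary query $Q=(P,R)$ and a number $m$, one can compute an $n$-ary existential formula $\theta_m$ that defines $\alpha_m(R)$ in every structure $A$. Moreover, $Q^A=\bigcup_m\theta_m^A$. If $Q$ is first-order, with at most $v$ variables per clause and all arities at most $v$, then the $\theta_m$ can be taken to be $2v$-formulas.*

If $T$ is complete, a nullary query therefore has the same value in all models. An eliminator of arity 0 is then the same thing as a solvability-preserving reduction to first-order clauses over $T$.

## 3 Defunctionalization over the reals

### 3.1 Overview

Consider this query over linear real arithmetic:
$$\begin{aligned}
Step&=\lambda a,x,y.\ y=x+a\\
Comp&=\lambda f,g,x,z.\ \exists y.\ f\,x\,y\land g\,y\,z\\
Loop&=\lambda f,n,x,y.\ (n=0\land f\,x\,y)\\
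&\qquad\lor\exists a.\ 0<a<1\land Loop\,(Comp\,f\,(Step\,a))\,(n-1)\,x\,y\\
R&=\lambda n,x,y.\ Loop\,(Step\,0)\,n\,x\,y.
\end{aligned}$$
After $j$ recursive calls, the closure representing $f$ holds $j$ independently chosen reals. For $j\ge1$, the computations with $j$ calls contribute the formula
$$\exists a_1,\dots,a_j.\ n=j\land\bigwedge_i 0<a_i<1\land y=x+a_1+\dots+a_j.$$
This is equivalent to $n=j\land x<y<x+j$. The chosen reals have disappeared, and only the discrete index $j$ remains. Hence $R$ is also defined by
$$\begin{gathered}
Nat(0),\qquad Nat(j+1)\leftarrow Nat(j),\\
R(0,x,x),\qquad R(n,x,y)\leftarrow x<y<x+n,\ Nat(n).
\end{gathered}$$

### 3.2 Closures cannot be encoded

The example did not represent its closures by tuples of reals. No such representation is definable.

**Proposition 1.** *Over the ordered field $\mathbb R$, no query defines the graph of a partial map from $\mathbb R^d$ onto $\mathbb R^{d+1}$.*

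*Proof.* By Lemma 1 and the Tarski–Seidenberg theorem, such a graph is a countable union of graphs of semialgebraic partial maps. Their images have dimension at most $d$. They therefore have measure zero and cannot cover $\mathbb R^{d+1}$. ∎

### 3.3 Counters and width

The example used two features of the theory: it can count, and its unfoldings can be rewritten with few variables.

**Definition 2.** A *counter* of dimension $d$ in $A$ is a pair of relations $Z\subseteq A^d$ and $S\subseteq A^d\times A^d$ for which some function $\ell:A^d\to\mathbb N$ satisfies
$$Z(u)\Rightarrow\ell(u)=0,\qquad S(u,v)\Rightarrow\ell(v)=\ell(u)+1.$$
A *run* is a sequence $u_0,\dots,u_N$ with $Z(u_0)$ and $S(u_i,u_{i+1})$ for all $i<N$. The counter is *unbounded* if it has arbitrarily long runs. The theory $T$ *has a counter* if two fixed first-order queries define an unbounded counter in every model of $T$.

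We do not require $\ell$ to be definable, and there need not be an infinite run.

**Definition 3.** Let $k\ge n$. The theory $T$ has *width $k$ in arity $n$* if every $n$-ary existential formula is $T$-equivalent to an $n$-ary $k$-formula. It has *finite width* if such a $k$ exists for every $n$.

A theory with quantifier elimination has width $n$ in arity $n$.

## 4 Algorithm

In Sections 4.1–4.3, $T$ is recursively axiomatizable and has a counter $(Z,S)$ of dimension $d$. The input is an $n$-ary query $Q$ and a number $k\ge n$.

### 4.1 Preprocessing

Form a Turing machine $e_Q$ that lists all $n$-ary $k$-formulas $\varphi$ such that $T\vdash\varphi\to\theta_m$ for some $m$. This is a fixed proof-search machine with $Q$ and $k$ built in, so its description can be written in polynomial time. The algorithm never runs it. We identify machines with their binary descriptions, read as numbers.

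### 4.2 Defunctionalization algorithm

**Numeric programs.** We first allow an auxiliary sort of natural numbers. A *numeric program* is a first-order program with this additional sort. Its only primitives on numbers are the positive atoms $Zero(i)$, $Succ(i,j)$ and $Mem(i,y)$. The last means $\mu(i)=y$, where the *memory* $\mu$ is a given partial function from $\mathbb N$ to $A$.

Every recursively enumerable relation on $\mathbb N$ is defined by a numeric program without $Mem$. To see this, take a register machine that halts exactly on that relation. Give each instruction a predicate saying that the machine halts from that instruction with the given register contents. Increments and decrements are $Succ$ atoms, and successful zero tests are $Zero$ atoms.

**The interpreter.** Allow terms to contain *cells* $w_0,w_1,\dots$. A cell is never quantified and does not count as a variable. The value of $w_i$ is $\mu(i)$. Fix an effective coding of terms and formulas, and fix numeric programs for these enumerable relations:

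- $var(c,j)$ and $cell(c,i)$ say that $c$ codes $x_j$ or $w_i$, respectively.
- $app_f(c,\bar c)$ says that $c$ codes the function symbol $f$ applied to the terms coded by $\bar c$.
- $lit_L(c,\bar c)$ says the same for a literal shape $L$. The finitely many shapes are $\mathsf{true}$, $\mathsf{false}$, and equality and the relation symbols, with or without negation.
- $and(c,c_1,c_2)$, $or(c,c_1,c_2)$ and $ex(c,j,c_1)$ describe the codes of conjunctions, disjunctions and formulas $\exists x_j.\varphi$.
- $enum(e,c)$ says that machine $e$ lists the formula coded by $c$.

A predicate $Num_j$ holding only of $j$ needs $O(\log(j+2))$ further clauses, given fixed programs for $i'=2i$ and $i'=2i+1$.

Write $\bar y=y_1,\dots,y_k$. The program $I(e,n,k)$ consists of these auxiliary clauses and the following ones, for all $f$ and $L$, all $1\le j\le k$, and $h\in\{1,2\}$:
$$\begin{aligned}
Val(c,\bar y,y_j)&\leftarrow Num_j(i),\ var(c,i)\\
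Val(c,\bar y,z)&\leftarrow cell(c,i),\ Mem(i,z)\\
Val(c,\bar y,f(\bar z))&\leftarrow app_f(c,\bar c),\ \textstyle\bigwedge_p Val(c_p,\bar y,z_p)\\
Sat(c,\bar y)&\leftarrow lit_L(c,\bar c),\ L(\bar z),\ \textstyle\bigwedge_p Val(c_p,\bar y,z_p)\\
Sat(c,\bar y)&\leftarrow and(c,c_1,c_2),\ Sat(c_1,\bar y),\ Sat(c_2,\bar y)\\
Sat(c,\bar y)&\leftarrow or(c,c_1,c_2),\ Sat(c_h,\bar y)\\
Sat(c,\bar y)&\leftarrow Num_j(i),\ ex(c,i,c_1),\ Sat(c_1,\bar y[y_j:=z])\\
Out(y_1,\dots,y_n)&\leftarrow Num_e(i),\ enum(i,c),\ Sat(c,\bar y).
\end{aligned}$$

**Target problems.** For a numeric program $I$ and a relation $M\subseteq A^d\times A$, form $I[Z,S,M]$ as follows. Replace each number variable by a $d$-tuple of individual variables, and replace $Zero$, $Succ$ and $Mem$ by $Z$, $S$ and $M$.

The algorithm outputs the clauses defining $Z$ and $S$ together with $I(e_Q,n,k)[Z,S,\emptyset]$. The output predicate is $Out$.

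### 4.3 Meaning preservation

The next two lemmas hold in any structure.

**Lemma 2.** *Suppose that $e$ lists only $n$-ary $k$-formulas, possibly with cells.*

1. *If $Out(\bar a)$ is derivable in $I(e,n,k)$ with memory $\mu$, then $\bar a$ satisfies some listed formula under every total extension of $\mu$.*
2. *If $\mu$ is defined on the cells of a listed formula and $\bar a$ satisfies that formula, then $Out(\bar a)$ is derivable.*

*Proof.* By induction on terms, $Val(c,\bar b,z)$ is derivable exactly when $\mu$ is defined on the cells of the term coded by $c$ and the term has value $z$ at $\bar b$.

Now use induction on formulas. If $Sat(c,\bar b)$ is derivable, the formula coded by $c$ holds at $\bar b$ under every total extension of $\mu$. Conversely, if $\mu$ is defined on its cells and it holds at $\bar b$, then $Sat(c,\bar b)$ is derivable. In each case, the clauses are the truth conditions of the outermost connective. The clause for $Out$ gives both claims. ∎

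**Lemma 3.** *Let $I=I(e,n,k)$, let $(Z,S)$ be a counter in $A$ with function $\ell$, and let $\mu$ be a memory.*

1. *Suppose that $M(u,y)$ implies $\mu(\ell(u))=y$. If $Out(\bar a)$ is derivable in $I[Z,S,M]$, then it is derivable in $I$.*
2. *Suppose that $u_0,\dots,u_N$ is a run and that $M(u_i,\mu(i))$ holds for all $i\le N$ in the domain of $\mu$. If $Out(\bar a)$ has a derivation in $I$ using only numbers up to $N$, then it is derivable in $I[Z,S,M]$.*

*Proof.* For (1), apply $\ell$ to every tuple that stands for a number in the derivation. For (2), replace every number $i$ by $u_i$. Both maps preserve the three primitive atoms, which occur only positively, and neither changes the individuals. They therefore send derivations to derivations. ∎

**Theorem 1.** *Let $T$ be recursively axiomatizable and have a counter. The algorithm produces a first-order query $Q'$ over $\Sigma$ in time polynomial in $|Q|+k$. If $T$ has width $k$ in the arity of $Q$, then $Q'^A=Q^A$ for every model $A$ of $T$.*

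*Proof.* The counter and the auxiliary programs are fixed. The remaining clauses have total size polynomial in $k$ and the length of $e_Q$, and they can be written down directly.

The counter is unbounded and derivations are finite. Lemmas 2 and 3, with empty memory, therefore show that $Q'^A$ is the union of the relations defined by the formulas listed by $e_Q$. Each listed formula implies some $\theta_m$, so $Q'^A\subseteq Q^A$ by Lemma 1. By the width assumption, each $\theta_m$ is equivalent to a listed formula, so $Q^A\subseteq Q'^A$. ∎

### 4.4 Construction of counters

Counters exist under a weak algebraic hypothesis. The proof is in Appendix A.

**Lemma 4.** *Suppose there is an $n\ge1$ such that, for all $N$, every model of $T$ has an $n$-generated substructure with at least $N$ elements. Then $T$ has a counter.*

**Corollary 1.** *Each of the following theories has a single polynomial-time eliminator for all arities: linear integer arithmetic, linear real arithmetic, real closed ordered fields, and algebraically closed fields of a given characteristic.*

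*Proof.* These theories are decidable and satisfy the hypothesis of Lemma 4. The last three eliminate quantifiers, so we take $k=n$. In linear integer arithmetic, every formula is equivalent to a positive combination of literals and divisibility conditions $\exists y.\ t=y+\dots+y$. There we take $k=n+1$. ∎

### 4.5 Arbitrary infinite structures

With one more order, no counter or width assumption is needed. A program can choose distinct elements one at a time and record a successor relation and a memory in two predicate parameters. It can then call the interpreter. Appendix A gives the details.

**Theorem 2.**

1. *From $n$ in unary and a machine listing $n$-ary existential formulas, one can compute in polynomial time a query of order 3 that defines their union in every infinite $\Sigma$-structure.*
2. *From any query $Q$, one can compute in polynomial time a query $Q'$ of order 3 over $\Sigma$ such that $Q'^A=Q^A$ in every infinite $\Sigma$-structure $A$.*

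## 5 Classification of background theories

### 5.1 Model-complete theories

For the following class of theories, the hypotheses of Theorem 1 cannot be weakened.

**Theorem 3.** *Let $T$ be complete, decidable and model complete, with infinite models. The following are equivalent.*

1. *$T$ has an eliminator in every arity.*
2. *$T$ has a polynomial-time eliminator in every arity.*
3. *$T$ has a counter and finite width.*

### 5.2 Theories with quantifier elimination

Under quantifier elimination, the criterion no longer mentions Horn clauses.

**Theorem 4.** *Let $T$ be complete and decidable, with quantifier elimination.*

1. *If its models are infinite and $T$ is not $\omega$-categorical, then a single polynomial-time algorithm is an eliminator for all arities.*
2. *If its models are infinite and $T$ is $\omega$-categorical, then there is no eliminator even in arity 0.*
3. *If its models are finite, then eliminators exist in all arities, but no eliminator of arity 0 runs in elementary time.*

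Case 2 includes an infinite set with equality, the dense order $(\mathbb Q,<)$ and the random graph. For these theories, no algorithm reduces HoCHC to first-order clauses over the same theory, even if only solvability is to be preserved. In particular, the target in Theorem 2 cannot be made first-order. Theorems 3 and 4 are proved in Appendix B.

### 5.3 The real exponential field

A counter alone does not suffice. The structure $\mathbb R_{\exp}=(\mathbb R;+,-,\cdot,\exp,0,1,<)$ has one, and its theory is model complete [24]. Nevertheless, Corollary 1 does not extend to it.

**Theorem 5.** *Some ternary query of order 3 defines a relation on $\mathbb R_{\exp}$ that no first-order query defines.*

This theorem concerns defined relations and does not rule out a reduction preserving solvability alone. It is proved in Appendix C.

## 6 Conclusion

### 6.1 Conclusion

For complete, decidable, model-complete theories with infinite models, closures can be eliminated exactly when the theory has a counter and finite width. Polynomial time then suffices in each arity. Elimination is possible for real closed fields, although closures cannot be encoded there, and it fails for the reals with exponentiation.

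### 6.2 Future work

*Implementation.* The algorithm has not been implemented. Its output is small, but it performs proof search internally, so refutations may become much longer. We make no claim about the performance of solvers on it.

*Other theories.* The proof of Theorem 3 uses model completeness only to show that a counter is necessary. We do not know whether this assumption can be dropped.

## Appendix A. Supplements for the algorithm

### A.1 Proof of Lemma 1

By monotonicity, we may replace each relational quantifier $\exists_\rho$ by $\lambda g.\,g\,(\lambda\bar x.\mathsf{true})$. Put $X^{(0)}=\lambda\bar x.\mathsf{false}$, and obtain $X^{(m+1)}$ from $G_X$ by substituting $Y^{(m)}$ for every defined variable $Y$. Then $X^{(m)}$ denotes $\alpha_m(X)$.

Consider a $\beta$-normal goal term of sort $o$ whose free variables all have sort $\iota$. It is a constraint, a conjunction or disjunction of such terms, or $\exists_\iota(\lambda y.G)$ for such a term $G$. So we obtain $\theta_m$ by normalising $R^{(m)}x_1\cdots x_n$ and pushing the negations in its constraints inwards.

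Every stage lies below the least model. To show that the stages exhaust $Q^A$, define a relation $a\lhd(b_m)$ between elements and increasing sequences of the same sort:

- At $\iota$, it means that $b_m=a$ for all $m$.
- At $o$, it means that $a\le\sup_m b_m$.
- At arrow sorts, it means that $a'\lhd(b'_m)$ implies $a\,a'\lhd(b_m\,b'_m)$.

Induction on sorts gives two facts. First, $a\lhd(b_m)$ holds exactly when $a\lhd(b_{m+1})$ does. Second, at relational sorts the elements related to a fixed sequence are closed under arbitrary joins, because joins are computed pointwise.

Extend $\lhd$ pointwise to valuations. Induction on goal terms shows that $\beta\lhd(\beta_m)$ implies $[\![G]\!]\beta\lhd([\![G]\!]\beta_m)$. Application and abstraction follow from the definition, and constraints depend only on individuals. For the logical constants, $\land$, $\lor$ and $\exists_\iota$ commute with suprema of increasing sequences.

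Let $\gamma$ be the join of all valuations related to $(\alpha_m)$. Then $\gamma\lhd(\alpha_m)$, so $F_P(\gamma)\lhd(\alpha_{m+1})$, and hence $F_P(\gamma)\lhd(\alpha_m)$. Thus $F_P(\gamma)\le\gamma$, and the least model lies below $\gamma$. At the sort $\iota^n\to o$, this gives $Q^A\subseteq\gamma(R)\subseteq\bigcup_m\alpha_m(R)$.

Finally, let $Q$ be first-order. Use $x_1,\dots,x_v$ for the arguments of predicates and $x_{v+1},\dots,x_{2v}$ for the variables of clauses. The formula $\theta^X_{m+1}$ is the disjunction, over the clauses for $X$, of
$$\exists x_{v+1}\dots x_{2v}.\ \bar x=\bar t\land\varphi\land\bigwedge_i\exists\bar x^{(i)}.\big(\bar x^{(i)}=\bar t_i\land\theta_m^{X_i}\big).$$
Here $\bar x$ and $\bar x^{(i)}$ are initial segments of $x_1,\dots,x_v$ of the appropriate lengths. By induction, this is a $2v$-formula. ∎

### A.2 Proof of Lemma 4

Fix $\bar a\in A^n$, and let $r\ge1$ bound the arities of the function symbols. With $\bar y=y_1,\dots,y_r$, let $g_1(\bar y),\dots,g_s(\bar y)$ list the elements $a_1,\dots,a_n$ and the terms $f(y_1,\dots,y_{\mathrm{ar}(f)})$ for all function symbols $f$, including constants.

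Define a chain of distinct elements, starting from $b_0=a_1$. Given $B_j=\{b_0,\dots,b_j\}$, order $B_j^r$ lexicographically by indices. Order the pairs $(\bar y,t)\in B_j^r\times\{1,\dots,s\}$ first by $\bar y$ and then by $t$. Let $b_{j+1}$ be the first value $g_t(\bar y)$ outside $B_j$. If there is none, the chain stops, and $B_j$ is the substructure generated by $\bar a$. By hypothesis, these chains have unbounded length as $\bar a$ varies.

Consider the following clauses, for $1\le p\le r$ and $1\le t\le s$. Every predicate also carries the arguments $\bar a$, which we suppress.
$$\begin{aligned}
&Old(a_1,a_1)\\
&Old(v,v)\leftarrow Next(u,v)\\
&Old(v,w)\leftarrow Next(u,v),\ Old(u,w)\\
&New(a_1,w)\leftarrow w\ne a_1\\
&New(v,w)\leftarrow Next(u,v),\ New(u,w),\ w\ne v\\
&Scan(u,a_1,\dots,a_1)\leftarrow Old(u,u)\\
&Scan(u,y_1,\dots,y_{p-1},y',a_1,\dots,a_1)\leftarrow Scan(u,\bar y),\ Next(y_p,y'),\\
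&\qquad\qquad y_p\ne u,\ \textstyle\bigwedge_{q>p}y_q=u,\ \bigwedge_{t'\le s}Old(u,g_{t'}(\bar y))\\
&Next(u,g_t(\bar y))\leftarrow Scan(u,\bar y),\ New(u,g_t(\bar y)),\ \textstyle\bigwedge_{t'<t}Old(u,g_{t'}(\bar y)).
\end{aligned}$$
The intended facts are:

- $Next(b_j,b_{j+1})$;
- $Old(b_j,w)$ for $w\in B_j$, and $New(b_j,w)$ for $w\notin B_j$;
- $Scan(b_j,\bar y)$ for those $\bar y\in B_j^r$ such that every $g_t$ maps every earlier tuple into $B_j$.

These facts are closed under the clauses. In particular, the second $Scan$ clause checks the current tuple and moves to its lexicographic successor, and the last clause selects the first new value. Hence only intended facts are derivable.

Conversely, suppose that $Next(b_i,b_{i+1})$ is derivable for all $i<j$. The first five clauses derive the intended $Old$ and $New$ facts for $b_j$. Induction along the lexicographic order derives the intended $Scan$ facts for $b_j$. The last clause then derives $Next(b_j,b_{j+1})$ if $b_{j+1}$ exists. Hence all intended facts are derivable.

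Let $Z$ hold of the tuples $(\bar a,a_1)$. Let $S$ relate $(\bar a,u)$ to $(\bar a,v)$ when $Next(u,v)$ holds with parameters $\bar a$. Put $\ell(\bar a,b_j)=j$, and $\ell=0$ elsewhere. This is an unbounded counter of dimension $n+1$. ∎

### A.3 Proof of Theorem 2

For (1), modify the machine so that it puts each formula in prenex form $\exists w_0\dots w_r.\chi$ and lists $\chi$, with the $w_i$ now read as cells. Call the new machine $e$.

In $I(e,n,n)$, give all number variables the sort $\iota$. Give every predicate three further parameters $s,mem:\iota\to\iota\to o$ and $z:\iota$, passed on unchanged. Replace $Succ$, $Mem$ and $Zero(u)$ by $s$, $mem$ and $u=z$. Then add
$$\begin{aligned}
Build={}&\lambda f,s,mem,z,l,\bar x.\ Out\ s\ mem\ z\ \bar x\\
&\lor\exists c,b.\ f\,c\land Build\ (\lambda u.\ f\,u\land u\ne c)\\
&\qquad(\lambda u,v.\ s\,u\,v\lor(u=l\land v=c))\\
&\qquad(\lambda u,v.\ mem\,u\,v\lor(u=c\land v=b))\ z\ c\ \bar x\\
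R={}&\lambda\bar x.\ \exists z,b.\ Build\ (\lambda u.\,u\ne z)\ (\lambda u,v.\,\mathsf{false})\ (\lambda u,v.\,u=z\land v=b)\ z\ z\ \bar x.
\end{aligned}$$
This query has order 3 and is computable in polynomial time.

After $h$ recursive calls, the possible arguments of $Build$ are exactly
$$\begin{gathered}
f=A\setminus\{u_0,\dots,u_h\},\qquad s=\{(u_i,u_{i+1}):i<h\},\\
mem=\{(u_i,b_i):i\le h\},\qquad z=u_0,\qquad l=u_h,
\end{gathered}$$
where the $u_i$ are distinct and the $b_i$ are arbitrary. For fixed $s$, $mem$ and $z$, the stages of the interpreter's predicates are those of $I(e,n,n)[\{z\},s,mem]$. By Lemma 1, $R(\bar a)$ therefore holds exactly when $Out(\bar a)$ is derivable in that program for one of these choices.

Each pair $(\{z\},s)$ is a counter with $\ell(u_i)=i$. If $R(\bar a)$ holds, apply Lemmas 3(1) and 2(1) with $\mu(i)=b_i$. They show that $\bar a$ satisfies one of the original formulas.

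Conversely, suppose that $\bar a$ satisfies one of these formulas, and let $\mu$ store witnesses for it. Lemma 2(2) gives a derivation of $Out(\bar a)$, which uses only numbers up to some $h$. Since $A$ is infinite, we can choose distinct $u_0,\dots,u_h$. Take $b_i=\mu(i)$ where this is defined, and choose the other $b_i$ arbitrarily. Lemma 3(2) gives $R(\bar a)$.

For (2), apply (1) to a machine listing the formulas $\theta_m$ of Lemma 1. ∎

## Appendix B. Supplements for the classification

### B.1 Preliminaries

**Lemma 5.** *Let $T$ be complete and decidable, with infinite models. If $T$ has an eliminator of arity 0, then some first-order query satisfies $T\nvdash\theta_{m+1}\to\theta_m$ for infinitely many $m$.*

*Proof.* Suppose not. Then every first-order program has a stage at which all its predicates stop growing. We can find such a stage because $T$ is decidable, and it is the least model in every model of $T$. So the truth of nullary first-order queries is decidable. By the eliminator, the truth of all nullary queries is decidable.

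Now apply Theorem 2(1) to a machine that lists $\mathsf{true}$ if a given Turing machine halts, and lists nothing otherwise. This decides the halting problem, a contradiction. ∎

**Lemma 6.** *Let two fixed first-order queries define an unbounded counter of dimension $d$ in every structure of a class $\mathcal K$. For each $n$, there is a query $U_n$ of order 3 and arity $d+n$ with the following property. If a first-order query agrees with $U_n$ on $\mathcal K$, then for some $k$ every $n$-ary existential formula is equivalent on $\mathcal K$ to a countable disjunction of $n$-ary $k$-formulas.*

*Proof.* Let $\varphi_0,\varphi_1,\dots$ be an effective list of all $n$-ary existential formulas. Define
$$L_0(u)\leftarrow Z(u),\qquad L_{c+1}(v)\leftarrow L_c(u),\ S(u,v).$$
In each $A\in\mathcal K$, the sets $L_c$ are nonempty, and they are pairwise disjoint because $\ell=c$ on $L_c$. In particular, $A$ is infinite. By Lemma 1, the relation $\bigcup_c L_c\times\varphi_c^A$ is the union of an enumerable family of existential formulas, independent of $A$. Theorem 2(1) gives a query $U_n$ defining it.

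Suppose that a first-order query with output predicate $U$ also defines this relation. Then the clause
$$R_c(\bar x)\leftarrow L_c(u),\ U(u,\bar x),$$
together with the clauses for $U,Z,S,L_0,\dots,L_c$, defines $\varphi_c$. The arities and the numbers of variables per clause are bounded independently of $c$. The last part of Lemma 1 gives $k$. ∎

### B.2 Proof of Theorem 3

Theorem 1 gives (3)⇒(2), and (2)⇒(1) is immediate. Assume (1).

*Counter.* Take a query as in Lemma 5. Since $T$ is decidable, we can list the numbers $m_0<m_1<\cdots$ at which its stages grow. Since $T$ is also model complete, we can find by search existential formulas $\eta_j$ equivalent to
$$\theta_{m_j+1}\land\neg\theta_{m_j}.$$
These are pairwise disjoint, because the stages increase. Each is satisfiable in every model, because $T$ is complete. Thus
$$Z(u)\equiv\eta_0(u),\qquad S(u,v)\equiv\bigvee_j\big(\eta_j(u)\land\eta_{j+1}(v)\big)$$
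define an unbounded counter in every model. Theorem 2(1) gives queries for $Z$ and $S$, and the eliminators make them first-order.

*Width.* Fix $n$, and apply Lemma 6 to the class of all models of $T$. An eliminator makes $U_n$ first-order. So, for some $k$, every $n$-ary existential formula is equivalent in all models to a disjunction of $k$-formulas. By compactness, finitely many disjuncts suffice, and their disjunction is a $k$-formula. ∎

### B.3 Proof of Theorem 4

(1) Suppose that, for each $n\ge1$, the $n$-generated substructures of models of $T$ had bounded finite size. As $\Sigma$ is finite, there would be finitely many quantifier-free types of $n$-tuples. By quantifier elimination and the Ryll-Nardzewski theorem, $T$ would be $\omega$-categorical.

So there is an $n$ such that, for every $N$, some $N$ terms take distinct values at some $n$-tuple of some model. For given terms, this is expressed by a sentence, which holds in every model by completeness. Lemma 4 gives a counter. Now apply Theorem 1 with $k$ equal to the arity of the query.

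(2) There are finitely many formulas of each arity up to equivalence, so the stages of a query grow only finitely often. Lemma 5 excludes an eliminator of arity 0.

(3) All models are isomorphic to one finite structure $A$. Every sort then denotes a finite set, so $Q^A$ is computable. By Lemma 1 and quantifier elimination, $Q^A$ is defined by a constraint, which we find by search. This gives an eliminator.

For the lower bound we use Statman's theorem [21] in the form of [16, Theorem 3.1]. No elementary-time algorithm decides whether a closed simply typed term $t:o\to o\to o$ is $\beta$-equal to $\lambda x,y.x$.

Such a term is a goal term, and the nullary query $R=t\ \mathsf{true}\ \mathsf{false}$ is true exactly in that case. First-order queries over $A$ can be evaluated in exponential time by grounding. An elementary-time eliminator would therefore contradict Statman's theorem. ∎

## Appendix C. The real exponential field

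We construct existentially definable plane curves that need arbitrarily many variables.

### C.1 Preliminaries

We use three known facts.

**(F1)** There is a countable subfield $C\subseteq\mathbb R$, closed under $\exp$ and containing the real algebraic numbers, with the following property. If $r\ge1$ and $z_1,\dots,z_r$ are $\mathbb Q$-linearly independent modulo $C$, then
$$\operatorname{td}(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r}/C)\ge r+1.$$
This is [14, Theorem 1.2] for the exponential-algebraic closure of $\emptyset$; see also Lemma 3.3 and Remark 3.4 there.

**(F2)** The numbers $e^{\sqrt p}$, for $p$ prime, are algebraically independent over $\mathbb Q$. This is a case of the Lindemann–Weierstrass theorem.

**(F3)** For fields $K_0\subseteq K\subseteq\mathbb R$, elements of $K$ are algebraically independent over $K_0$ exactly when their Kähler differentials in $\Omega_{K/K_0}$ are linearly independent. Moreover, $\mathbb R\otimes_K\Omega_{K/K_0}$ embeds in $\Omega_{\mathbb R/K_0}$, with quotient $\Omega_{\mathbb R/K}$.

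A *space* is a $\mathbb Q$-vector space $V$ with $C\subseteq V\subseteq\mathbb R$ and $V/C$ finite-dimensional. We write $\dim V$ for $\dim_{\mathbb Q}(V/C)$, and $\langle X\rangle$ for the least space containing a finite set $X$.

Let $K(V)$ be the field generated by $V\cup\exp V$. Let $\Omega(V)$ be the real span of $dK(V)$ in $\Omega_{\mathbb R/C}$, so that $\dim\Omega(V)=\operatorname{td}(K(V)/C)$. Put
$$\delta(V)=\dim\Omega(V)-\dim V.$$
Then $\delta(C)=0$, and $\delta(V)\ge1$ for $V\ne C$ by (F1). Adjoining one number to a space raises $\delta$ by at most 1. Since $\Omega(V+V')=\Omega(V)+\Omega(V')$, counting dimensions gives
$$\dim\big(\Omega(V)\cap\Omega(V')\big)=\delta(V)+\delta(V')-\delta(V+V')+\dim(V\cap V').\tag{1}$$
The intersection on the left contains $\Omega(V\cap V')$, so
$$\delta(V\cap V')\le\delta(V)+\delta(V')-\delta(V+V').\tag{2}$$

A *basic atom* has one of the forms
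$$z=0,\quad z=1,\quad z=z',\quad z<z',\quad z=-z',\quad z=z'+z'',\quad z=z'z'',\quad z=e^{z'}.$$

**Lemma 7.** *Let $\bar c$ solve a finite system of basic atoms, let $V_0$ be a space, and put $V=V_0+\langle\bar c\rangle$. If $\delta(V)>\delta(V_0)$, then some solution agrees with $\bar c$ at every coordinate where $c_i\in V_0$ and is rational at some other coordinate.*

*Proof.* Choose a basis $\bar z=z_1,\dots,z_r$ of $V$ modulo $V_0$. Scale it so that $c_i=\lambda_i(\bar z)+v_i$, where each $\lambda_i$ is an integer linear form and $v_i\in V_0$. The forms $\lambda_i$ have rank $r$, and $\lambda_i=0$ exactly when $c_i\in V_0$. The hypothesis says that
$$\operatorname{td}(\bar z,e^{\bar z}/K(V_0))>r.$$

Let $\mathcal R=K(V_0)[\bar Z,e^{\pm\bar Z}]$. This is a ring of analytic functions on $\mathbb R^r$ that is closed under partial derivatives. Choose $g_1,\dots,g_p\in\mathcal R$ that vanish at $\bar z$ and have independent gradients there, with $p$ maximal.

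Write $g_i=G_i(\bar Z,e^{\bar Z})$ for Laurent polynomials $G_i$. By the chain rule, the $G_i$ have independent gradients at $(\bar z,e^{\bar z})$. They give $p$ independent linear relations among the differentials of these $2r$ numbers over $K(V_0)$. Hence $r<2r-p$, so $p<r$. Near $\bar z$, the common zeros of the $g_i$ therefore form an analytic manifold $\mathcal M$ of positive dimension.

Choose a $p\times p$ minor $J\in\mathcal R$ of the Jacobian with $J(\bar z)\ne0$, taking $J=1$ if $p=0$. The remaining $r-p$ variables are local coordinates on $\mathcal M$. By Cramer's rule, each derivative of $h\in\mathcal R$ in these coordinates has the form $h'/J$ with $h'\in\mathcal R$. If $h(\bar z)=0$, then the maximality of $p$ forces $h'(\bar z)=0$.

Consequently, if all members of $\mathcal R$ that vanish at $\bar z$ vanish on $\mathcal M$ to order at least $q$, then they all vanish to order at least $q+1$. By induction and analyticity, each of them is zero on $\mathcal M$ near $\bar z$.

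Substitute $c_i(\bar Z)=\lambda_i(\bar Z)+v_i$ into the system. Every equation becomes $h=0$ for such an $h\in\mathcal R$, and strict inequalities persist near $\bar z$. So $\bar c(\bar Z)$ is a solution throughout a connected neighbourhood of $\bar z$ in $\mathcal M$. As the $\lambda_i$ have rank $r$, some $c_i(\bar Z)$ is nonconstant there, and it therefore takes a rational value. ∎

### C.2 A family of curves

Fix $N\ge1$. Let the entries of an $N\times N$ matrix $M=(m_{ij})$ and a vector $v$ be distinct numbers of the form $e^{\sqrt p}$. They lie in $C$ and are existentially definable. Consider the system
$$e^{y_i}=1+v_iy_0+\sum_{j=1}^N m_{ij}y_j\qquad(1\le i\le N).\tag{3}$$
The origin is a solution, and $I-M$ is invertible by (F2). In a small box with rational endpoints, the solutions therefore form the graph of an analytic map $y_0\mapsto(y_1,\dots,y_N)$.

Let $\varphi_N(x_1,x_2)$ be an existential formula saying that (3) has a solution in this box with $y_0=x_1$ and $y_1=x_2$. It defines the graph of a function on an interval.

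**Lemma 8.** *There is a solution $(y_0,\dots,y_N)$ in the box for which $U=\langle y_0,\dots,y_N\rangle$ has the following properties.*

1. *$\dim U=N+1$ and $\delta(U)=1$, and $de^{y_1},\dots,de^{y_N}$ are linearly independent.*
2. *If $V$ is a space with $y_0\in V\subseteq U$ and $\dim V=r+1$, then $\delta(V)=1+\min(r,N-r)$.*

*Proof.* The derivative of the analytic map at $0$ is $u=(I-M)^{-1}v$. Since $\mathbb Q(M,u)=\mathbb Q(M,v)$, the entries of $u$ are algebraically independent. In particular, $1,u_1,\dots,u_N$ are $\mathbb Q$-linearly independent.

Every nontrivial rational combination of $y_0,\dots,y_N$ is therefore a nonconstant analytic function on the curve. It takes values in the countable set $C$ at only countably many points. Choose a point outside all these exceptional sets. Then $\dim U=N+1$.

By (3), the differentials $dy_0,de^{y_0},dy_1,\dots,dy_N$ span $\Omega(U)$. By (F1) they form a basis, so $\delta(U)=1$. Write $y=(y_1,\dots,y_N)$. We have $de^y=v\,dy_0+M\,dy$ with $M$ invertible, which completes the proof of part 1.

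For part 2, write $V=\langle y_0,Ay\rangle$, where $A$ is a rational $r\times N$ matrix of rank $r$. Put $D=\operatorname{diag}(e^{y_1},\dots,e^{y_N})$. Modulo $dy_0$, the logarithmic differentials of the numbers $e^{(Ay)_i}$ are the entries of $AD^{-1}M\,dy$. Hence
$$\dim\Omega(V)=2+\operatorname{rank}\begin{pmatrix}A\\AD^{-1}M\end{pmatrix}.$$
The diagonal entries of $D$ are algebraically independent over $C$. The entries of $M$ lie in $C$ and are algebraically independent over $\mathbb Q$. So the entries of $D^{-1}M$ are algebraically independent over $\mathbb Q$.

The rank above is therefore the largest obtainable with any matrix in place of $D^{-1}M$. Since $A$ has full row rank, the lower block can then be any $r\times N$ matrix, so this rank is $\min(2r,N)$. Subtracting $\dim V=r+1$ from $\dim\Omega(V)$ proves part 2. ∎

### C.3 Lower bound on the number of variables

Fix the solution given by Lemma 8.

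**Proposition 2.** *If $N>12k+36$, then no $k$-formula $\psi(x_1,x_2)$ that implies $\varphi_N$ in $\mathbb R_{\exp}$ holds at $(y_0,y_1)$.*

*Proof.* Suppose that $\psi$ is such a formula and holds at $(y_0,y_1)$.

*Step 1: a tree of spaces.* Rename the bound variables of $\psi$ apart and choose witnesses for them. Working from the root, keep one true disjunct of each disjunction. Replace each remaining negated atom by a true equation or strict inequality that implies it. Name every occurrence of a subterm by a fresh variable.

We obtain a system $\Gamma$ of basic atoms attached to a syntax tree. Each node has at most two children and carries at most one atom. The atoms at or below a node $t$ share at most $k+1$ variables with the other atoms. Indeed, a shared variable is either free in the subformula or subterm at $t$, or is the name of that subterm.

The system $\Gamma$ has a solution with $x_1=y_0$. Every such solution has $x_2=y_1$, because $\Gamma$ implies $\varphi_N$. In particular, $x_2$ occurs in $\Gamma$. Among these solutions, fix one with as many rational coordinates as possible.

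Let $W_t$ be the space generated by $y_0$ and the values of the variables in the atoms at or below $t$. Let $B_t\subseteq W_t$ be generated by $y_0$ and the values of the shared variables. Suppose that $\delta(W_t)>\delta(B_t)$, and apply Lemma 7 to the atoms at or below $t$. It creates a new rational coordinate while fixing $x_1$, the shared variables and all coordinates that were already rational. This contradicts the choice of solution.

Hence $\delta(W_t)\le\delta(B_t)\le\dim B_t$. The root has no shared variables, so
$$\delta(W_t)\le k+2\ \text{ for all }t,\qquad \delta(W_{\mathrm{root}})\le1.$$

*Step 2: covering $U$ by two spaces.* Write $\dim(U\cap W_t)=r_t+1$. Since $\delta(U)=1\le\delta(U+W_t)$, inequality (2) gives $\delta(U\cap W_t)\le\delta(W_t)$. By Lemma 8,
$$\min(r_t,N-r_t)\le k+1.$$
At the root this minimum is $0$. Also $r_{\mathrm{root}}\ge1$, because $y_0,y_1\in W_{\mathrm{root}}$. Thus $r_{\mathrm{root}}=N$.

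Descending from the root, we find a node $t$ with $r_t\ge N-k-1$ whose children $t'$ all satisfy $r_{t'}\le k+1$. Let $W'$ and $W''$ be the spaces of its children, using $\langle y_0\rangle$ for a missing child.

The atom at $t$ has at most three variables, and $U\cap W_t$ has codimension at most $k+1$ in $U$. So we can adjoin at most $k+4$ numbers to $W'$ to obtain a space $V_1$ such that $U\subseteq V_1+V_2$, where $V_2=W''$. With $s=2k+6$, we have
$$\delta(V_i)\le s,\qquad\dim(U\cap V_i)\le s\qquad(i=1,2).$$

By (1), $\dim(\Omega(U)\cap\Omega(V_i))\le2s$. So, for each $i$, at least $N-2s$ of the differentials $de^{y_j}$ are independent modulo $\Omega(V_i)$. Intersecting the two index sets gives $E\subseteq\{1,\dots,N\}$ with
$$|E|\ge N-4s\tag{4}$$
such that $(e^{y_j})_{j\in E}$ is algebraically independent over $K(V_1)$ and also over $K(V_2)$.

*Step 3: sums against products.* For $1\le j\le N$, write $y_j=w_j+w'_j$ with $w_j\in V_1$ and $w'_j\in V_2$. Put $p_j=e^{w_j}$ and $q_j=e^{w'_j}$. Equation (3) becomes $p_jq_j=l_j+l'_j$, where
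$$l_j=1+v_jy_0+\sum_i m_{ji}w_i\in K(V_1),\qquad l'_j=\sum_i m_{ji}w'_i\in K(V_2).$$
Differentiating gives
$$\omega_j:=q_j\,dp_j-dl_j=dl'_j-p_j\,dq_j\ \in\ \Omega(V_1)\cap\Omega(V_2).$$
Put $V_0=V_1\cap V_2$. By (1), the quotient $(\Omega(V_1)\cap\Omega(V_2))/\Omega(V_0)$ has dimension at most $2s$. We show that the $\omega_j$ with $j\in E$ are independent in it.

Since $p_jq_j=e^{y_j}$, the family $(p_j)_{j\in E}$ is algebraically independent over $K(V_2)$, and hence over $K(V_0)$. Likewise, $(q_j)_{j\in E}$ is algebraically independent over $K(V_1)$.

Extend $(dp_j)_{j\in E}$ to a $K(V_1)$-basis of $\Omega_{K(V_1)/K(V_0)}$. By (F3), this is also a real basis of $\Omega(V_1)/\Omega(V_0)$, and the coordinates of each $dl_j$ lie in $K(V_1)$. The coordinates of $(\omega_j)_{j\in E}$ along $(dp_j)_{j\in E}$ thus form a matrix
$$\operatorname{diag}(q_j)_{j\in E}-H,$$
where $H$ has entries in $K(V_1)$. Its determinant is a polynomial in the $q_j$ over $K(V_1)$ in which $\prod_{j\in E}q_j$ has coefficient 1. By algebraic independence, the determinant is nonzero.

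Hence $|E|\le2s$. With (4), this gives $N\le6s=12k+36$, a contradiction. ∎

### C.4 Proof of Theorem 5

In $\mathbb R_{\exp}$, first-order clauses define the unbounded counter $Z=\{0\}$, $S=\{(j,j+1):j\in\mathbb N\}$. Apply Lemma 6 with $\mathcal K=\{\mathbb R_{\exp}\}$, $d=1$ and $n=2$. The resulting query $U_2$ is ternary and has order 3.

If a first-order query defined the same relation, there would be a $k$ such that every $\varphi_N$ is equivalent to a disjunction of $k$-formulas. Take $N>12k+36$. Some disjunct holds at $(y_0,y_1)$ and implies $\varphi_N$, contradicting Proposition 2. ∎

## References

1. S. Abiteboul, V. Vianu. Datalog extensions for database queries and updates. *J. Comput. Syst. Sci.* 43, 1991.
2. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
3. N. Bjørner, K. McMillan, A. Rybalchenko. Higher-order program verification as satisfiability modulo theories with algebraic data-types. Preprint, 2013.
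4. T. Cathcart Burn, C.-H. L. Ong, S. Ramsay. Higher-order constrained Horn clauses for verification. POPL 2018.
5. T. Cathcart Burn, L. Ong, S. Ramsay, D. Wagner. Initial limit Datalog: a new extensible class of decidable constrained Horn clauses. LICS 2021.
6. A. Charalambidis, C. Nomikos, P. Rondogiannis. The expressive power of higher-order Datalog. *Theory Pract. Log. Program.* 19, 2019.
7. J. Cox, K. McAloon, C. Tretkoff. Computational complexity and constraint logic programming languages. *Ann. Math. Artif. Intell.* 5, 1992.
8. H. Friedman. Algorithmic procedures, generalized Turing algorithms, and elementary recursion theory. In *Logic Colloquium '69*, North-Holland, 1971.
9. C. E. Gordon. Prime and search computability, characterized as definability in certain sublanguages of constructible $L_{\omega_1,\omega}$. *Trans. Amer. Math. Soc.* 197, 1974.
10. D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.
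11. W. Hodges. *Model Theory*. Cambridge University Press, 1993.
12. E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic* 62, 1993.
13. P. Kanellakis, G. Kuper, P. Revesz. Constraint query languages. *J. Comput. Syst. Sci.* 51, 1995.
14. J. Kirby. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42, 2010. arXiv:0810.4285.
15. P. Kolaitis, M. Vardi. On the expressive power of Datalog: tools and a case study. *J. Comput. Syst. Sci.* 51, 1995.
16. L. T. D. Nguyễn. Simply typed convertibility is TOWER-complete even for safe lambda-terms. *Log. Methods Comput. Sci.* 20(3), 2024.
17. C.-H. L. Ong, D. Wagner. HoCHC: a refutationally complete and semantically invariant system of higher-order logic modulo theories. LICS 2019.
18. L. Pham, S. Ramsay, L. Ong. Defunctionalization of higher-order constrained Horn clauses. arXiv:1810.03598, 2018.
19. J. C. Reynolds. Definitional interpreters for higher-order programming languages. ACM Annual Conference, 1972.
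20. K. Skandalis. Programmable real numbers and functions. *Fund. Inform.* 7, 1984.
21. R. Statman. The typed λ-calculus is not elementary recursive. *Theoret. Comput. Sci.* 9, 1979.
22. H. Unno, T. Terauchi, N. Kobayashi. Automating relatively complete verification of higher-order functional programs. POPL 2013.
23. P. Urzyczyn. A necessary and sufficient condition in order that a Herbrand interpretation be expressive relative to recursive programs. *Inform. and Control* 56, 1983.
24. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
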